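# Cusps of Hidden-Variable Models and the Limits of Nested Markov Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Markov model keeps the equality constraints of a hidden-variable causal model and drops its inequalities. For finite observed state spaces and unrestricted hidden variables, we show that the inequalities can lower the efficiency bound at a strictly positive law. Let $\kappa$ be the largest fractional clique cover number of a district. Within any small distance $\delta$ of each of its strictly positive laws, the hidden-variable model contains a nested-model ball with radius of order $\delta^\kappa$. The nested bound is therefore the exact local minimax constant on shrinking neighborhoods of radius $\delta_n\gg n^{-1/(2\kappa)}$. For every district shape with at least two vertices, we construct a graph, a strictly positive law and a causal contrast for which this condition is necessary. The local minimax risk there has order $\min(\delta^{2\kappa},1/n)$.

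The gap also occurs without any equality constraints. On a binary chain with $m+1$ vertices, where $m=4k+1\ge9$, the nested model has dimension $2^{m+1}-1$. At an explicit strictly positive law, the hidden-variable tangent space has dimension at most $128m$. We give an estimator of an interventional mean that is regular at every strictly positive law of the hidden-variable model. Its asymptotic variance never exceeds the nested bound, and at the explicit law it equals that bound times the probability of the treatment arm.

## 1. Introduction

A DAG with hidden variables restricts the observed law through both equalities and inequalities. The nested Markov model $\mathcal N(\mathcal G)$ of its latent projection $\mathcal G$ retains the equalities [16]. Wei [19] computes the efficiency bound of $\mathcal N(\mathcal G)$ at every strictly positive finite-state law and constructs estimators that attain it. The causal interpretation of those estimators assumes more, namely that the law lies in the latent-margin model $\mathcal M(\mathcal G)\subseteq\mathcal N(\mathcal G)$. Wei explicitly confines the efficiency claims to $\mathcal N(\mathcal G)$. This leaves open whether the assumptions already made for identification allow a better estimator. We show that they can, and we find the largest scale on which this is possible for each district shape.

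There are good reasons to expect no improvement. Evans [6] proved that the two models have the same dimension, by computing the tangent cone of $\mathcal M(\mathcal G)$ at the uniform law. The bounds agree in the relative interior of $\mathcal M(\mathcal G)$. At a boundary law with a convex tangent cone, the bound depends only on the span of that cone [18]. Efficiency theory for these graphs has accordingly been built from equality constraints [1, 12, 14, 19]. These facts do not exclude a cusp: the set $\{(x,y):|y|\le x^2\}$ has full dimension, but its tangent cone at the origin is a line. The effect of such singularities on likelihood ratio tests is studied in [4].

The closest earlier examples come from the study of correlations in networks. The inequality $\sqrt{|I|}+\sqrt{|J|}\le1$ of Branciard et al. [3] and its extension to stars [17] have cusps at $|I|=1$. There some correlations are perfect and some cells are empty. Renou et al. [15] apply Finner's inequality [8] to observed cell probabilities. They also use independent rare events to fill a ball around the uniform law of the triangle network. We use both devices, together with the linear programming duality between them that is familiar from hypergraph counting [9]. To our knowledge, neither an efficiency gap at a strictly positive law nor a sharp bound on the order of such cusps has been given before.

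Our examples place the empty cells in the law of the *counterfactuals*. A Bell or instrumental inequality can be tight at a strictly positive observed law, and its slack then bounds the probability of a counterfactual event. Because the hidden variables are independent, several such events occur together only with probability of higher order. A contrast that vanishes unless they occur together is thus constant to first order, although no equality constraint restricts it.

**Contributions**

(i) *A lower bound for every graph (Theorem 3.1 and Corollary 3.2).* At a strictly positive finite-state law, a cusp has order at most $\kappa$, the largest fractional clique cover number of a district. Wei's one-step estimator is locally asymptotically minimax in $\mathcal M(\mathcal G)$ over neighborhoods of radius $\delta_n\to0$ whenever $n\delta_n^{2\kappa}\to\infty$.

(ii) *A matching example for every district shape (Theorem 4.2).* Each connected bidirected graph with at least two vertices is the only nonsingleton district of a graph in which this condition is necessary. Cliques are the only shapes that guarantee agreement of the two bounds at the usual $n^{-1/2}$ scale (Corollary 4.3).

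(iii) *A collapse without equality constraints (Theorem 5.1).* At one strictly positive law on a binary chain, the latent tangent space has linear dimension, while the nested model is saturated. An end-to-end causal effect is exponentially small in the chain length on a set of latent-margin laws with nonempty interior.

(iv) *Improvement by regular estimators (Theorem 6.1).* For noncomplete district shapes in (ii), and for the chain in (iii), an estimator of an interventional mean beats the nested bound at the cusp. It attains that bound at all other strictly positive latent-margin laws, and it is regular in $\mathcal M(\mathcal G)$ at every strictly positive law, including the cusp.

**Organization**

Section 2 defines the models and the local risk. Section 3 gives the lower bound, and Sections 4 and 5 give the examples. Section 6 treats regular estimation, and Section 7 discusses scope. All proofs are in Appendix A.

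## 2. Finite-state latent-margin setup

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on a finite set $V$. Each state space $\mathcal X_v$ is finite, with at least two elements. A law $P$ has mass function $p$, and $\|P-P'\|=\sum_x|p(x)-p'(x)|$. A subscript $+$ restricts a model to its strictly positive laws. The data are $n$ i.i.d. observations with empirical law $\mathbb P_n$. Unspecified constants may depend on the graph, the state spaces, the base law and the target, but not on $n$ or $\delta$.

### 2.1. The nested chart and its efficiency bound

An intrinsic set $C$ is bidirected-connected. Its tail is $T=\operatorname{pa}(C)$, its head is $H=C\setminus T$, and its intrinsic kernel $q_C$ is a function of $x_{H\cup T}$. Fix one corner state at each vertex. The recursive-head coordinates are

$$
\theta_C(a_H\mid x_T)=\frac{q_C(a_H,x_T)}{\sum_{z_H}q_C(z_H,x_T)},\tag{1}
$$

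where $a_H$ ranges over the configurations with no corner state. Let $d$ be the total number of coordinates.

We use three facts from [7] and [19, Sections 2–3]. The map $\Theta:P\mapsto(\theta_C)_C$ is a diffeomorphism from $\mathcal N_+(\mathcal G)$ onto an open set $\Omega\subseteq\mathbb R^d$. It has a smooth extension $\widetilde\Theta$ to all positive arrays. The Fisher information $I(\theta)$ is positive definite.

A *target* is a smooth function $\Psi$ on $\mathcal N_+(\mathcal G)$. Examples are the intervention means of [19, Section 5] and their linear combinations. Put $F=\Psi\circ\Theta^{-1}$, and let $\phi_P$ be the canonical gradient in the nested model. The *nested bound* is

$$
\sigma^2(P)=E_P\phi_P^2=\nabla F(\theta)^\top I(\theta)^{-1}\nabla F(\theta),\qquad\theta=\Theta(P).
$$

Let $\widehat\Psi_n$ be the same-sample one-step estimator of [19, Section 6], started at $\widehat\theta=\widetilde\Theta(\mathbb P_n)$:

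$$
\widehat\Psi_n=F(\widehat\theta)+\mathbb P_n\phi_{\Theta^{-1}(\widehat\theta)}.
$$

We set it to zero when it is undefined or exceeds $n$ in absolute value. We need its expansion in mean square.

**Lemma 2.1 (Uniform one-step expansion).** *Every law in $\mathcal N_+(\mathcal G)$ has a neighborhood in $\mathcal N_+(\mathcal G)$ on which $\widehat\Psi_n-\Psi(P)=\mathbb P_n\phi_P+r_n$, with $E_Pr_n^2=O(n^{-2})$ uniformly in $P$.*

### 2.2. The latent-margin model

A *clique* is a nonempty set of vertices that are pairwise joined by bidirected edges. Singletons count as cliques. A *realization* consists of independent random elements $U_K$, one for each clique $K$, and random response functions

$$
R_v:\mathcal X_{\operatorname{pa}(v)}\to\mathcal X_v,\qquad R_v\text{ determined by }(U_K)_{K\ni v}.
$$

It generates the observed variables through $X_v=R_v(X_{\operatorname{pa}(v)})$. The model $\mathcal M(\mathcal G)$ is the set of resulting laws. It is the union of the margin models of all hidden-variable DAGs with latent projection $\mathcal G$ [5], and it is contained in $\mathcal N(\mathcal G)$ [6, Theorem 3.3].

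For a realization and a set $S\subseteq V$, put

$$
q_S(x)=\operatorname{pr}\{R_v(x_{\operatorname{pa}(v)})=x_v\text{ for all }v\in S\}.\tag{2}
$$

This is the law of $X_S$ under $\operatorname{do}(x_{V\setminus S})$, so $q_V=p$ and $q_\varnothing=1$. If $p>0$ and $S$ is intrinsic, then (2) equals the intrinsic kernel in (1) [16, Theorem 48].

The *latent tangent space* $\mathcal T_P\mathcal M(\mathcal G)$ is the linear span of all limits of $(p_i/p-1)/t_i$, where $P_i\in\mathcal M(\mathcal G)$ and $t_i\downarrow0$. In particular, it contains every one-sided score.

### 2.3. Local risk and the covering exponent

For a base law $P_0\in\mathcal M_+(\mathcal G)$, define

$$
\mathcal M_\delta=\{P\in\mathcal M_+(\mathcal G):\|P-P_0\|\le\delta\},\qquad
\mathfrak R_n(\delta)=\inf_{T_n}\sup_{P\in\mathcal M_\delta}E_P\{T_n-\Psi(P)\}^2.
$$

The infimum is over all estimators.

The fractional clique cover number of $S\subseteq V$ is

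$$
\kappa(S)=\min\Big\{\sum_Kw_K:\sum_{K\ni v}w_K\ge1\text{ for all }v\Big\}
=\max\Big\{\sum_vu_v:\sum_{v\in K}u_v\le1\text{ for all }K\Big\}.\tag{3}
$$

Here $v$ ranges over $S$, $K$ ranges over the cliques in $S$, and all weights are nonnegative. The second equality is linear programming duality, and it shows that $\kappa(S)$ is monotone in $S$. Let $\kappa(\mathcal G)$ be the maximum of $\kappa(D)$ over the districts $D$.

A clique has $\kappa=1$, and every other nonempty set has $\kappa\ge2$. A path on $m$ vertices has $\kappa=\lceil m/2\rceil$. A cycle on $m\ge4$ vertices has $\kappa=m/2$.

## 3. Local thickness and the minimax lower bound

**Theorem 3.1 (Local thickness).** *Let $\mathcal G$ be a finite-state ADMG, let $\kappa=\kappa(\mathcal G)$, and let $P_0\in\mathcal M_+(\mathcal G)$. There are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$, the set $\Theta(\mathcal M_\delta)$ contains a $d$-dimensional ball of radius $c\delta^\kappa$.*

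The ball need not be centered at $\Theta(P_0)$. No positivity is assumed for the law of the response functions. The theorem is a quantitative form of Evans's dimension theorem that also holds on the boundary of the latent-margin model.

**Corollary 3.2 (Range of validity of the nested bound).** *In the setting of Theorem 3.1, let $\Psi$ be a target with $\sigma^2=\sigma^2(P_0)>0$. There are $C,\delta_0>0$ such that, for all $n\ge1$ and $0<\delta\le\delta_0$,*

$$
\frac{\sigma^2-C\delta}{n+C\delta^{-2\kappa}}\le\mathfrak R_n(\delta)\le\frac{\sigma^2+C\delta+Cn^{-1/2}}{n}.\tag{4}
$$

*If $\delta_n\to0$ and $n\delta_n^{2\kappa}\to\infty$, then $n\mathfrak R_n(\delta_n)\to\sigma^2$, and $\widehat\Psi_n$ attains this limit.*

For example, the nonsingleton district of the graph in [19, Section 4] is a path on four vertices, so $\kappa=2$. In that graph, inequality constraints cannot improve the minimax constant on shrinking neighborhoods of radius $\delta_n\gg n^{-1/4}$.

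## 4. Exact cusps for every district shape

Let $\mathcal B$ be a connected graph on a set $D$ of $m\ge2$ vertices. The ADMG $\mathcal G_{\mathcal B}$ has outcomes $Y_v\in\{-1,1\}$ for $v\in D$, joined by bidirected edges according to $\mathcal B$. Each outcome has its own randomized treatment $A_v\to Y_v$. There are no other edges, so $\kappa(\mathcal G_{\mathcal B})=\kappa(D)$.

Choose a neighbor $\bar v$ of each $v$. The levels of $A_v$ are $0,\dots,4$, together with the pairs $(u,j)$ such that $\bar u=v$ and $j\in\{1,2,3\}$. Write $Y_v(a_v)$ for the potential outcomes. For $a\in\{0,1\}^D$, define

$$
\psi_a(P)=E_P\Big(\prod_vY_v\Bigm|A=a\Big),\qquad
\Lambda(P)=2^{-m}\sum_{a\in\{0,1\}^D}(-1)^{\sum_va_v}\psi_a(P).
$$

Each $\psi_a$ is a node-intervention mean, and $\Lambda$ is their highest-order factorial interaction.

Set

$$
s_0=s_1=(1,1,1),\quad s_2=(1,-1,-1),\quad s_3=(-1,1,-1),\quad s_4=(-1,-1,1),
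$$

with weights $\omega_0=\omega_1=\tfrac12$ and $\omega_2=\omega_3=\omega_4=1$. Define

$$
\beta_v(P)=\sum_{i=0}^4\sum_{j=1}^3\omega_is_{ij}\,E_P\{Y_vY_{\bar v}\mid A_v=i,\ A_{\bar v}=(v,j)\}.
$$

This is Gisin's "elegant" Bell expression [11], with one setting duplicated.

**Proposition 4.1 (A product bound for the interaction).** *Let $u$ be feasible for the maximum in (3) with $S=D$. Every $P\in\mathcal M_+(\mathcal G_{\mathcal B})$ satisfies $\beta_v(P)\le6$ for all $v$, and, with $0^0=1$,*

$$
|\Lambda(P)|\le\prod_{v\in D}\{6-\beta_v(P)\}^{u_v}.\tag{5}
$$

We choose a base law at which every slack $6-\beta_v$ vanishes. Let the treatments be independent and uniform. For each $v$, place an independent uniform vector $\xi_v\in\{-1,1\}^3$ on the edge $\{v,\bar v\}$. Let $P_0$ be the law generated by

$$
Y_v(i)=\operatorname{sign}(s_i\cdot\xi_v),\qquad Y_{\bar v}(v,j)=\xi_{v,j}.\tag{6}
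$$

**Theorem 4.2 (Sharpness of the exponent).** *Let $\kappa=\kappa(D)$. The law $P_0$ is strictly positive and belongs to $\mathcal M(\mathcal G_{\mathcal B})$. For the target $\Lambda$, the nested bound $\sigma^2$ at $P_0$ is positive, and the following hold.*

(i) *There are $c,C,\delta_0>0$ such that, for all $n\ge1$ and $0<\delta\le\delta_0$,*

$$
c\min(\delta^{2\kappa},n^{-1})\le\mathfrak R_n(\delta)\le C\min(\delta^{2\kappa},n^{-1}).
$$

(ii) *For $\delta_n\to0$, we have $n\mathfrak R_n(\delta_n)\to\sigma^2$ if and only if $n\delta_n^{2\kappa}\to\infty$.*

On a neighborhood of radius $n^{-1/2}$, the risk therefore has order $n^{-\kappa}$. This is $n^{-2}$ for a path on three vertices and $n^{-5/2}$ for a pentagon. By (4), no target with a positive nested bound has risk of smaller order on any graph with the same $\kappa$.

**Corollary 4.3 (Dichotomy at the root-$n$ scale).** *Put $\sigma^2_{\mathcal M}=\lim_{h\to\infty}\liminf_nn\mathfrak R_n(h/\sqrt n)$. If every district of $\mathcal G$ is a clique, then $\sigma^2_{\mathcal M}=\sigma^2(P_0)$ for every target and every $P_0\in\mathcal M_+(\mathcal G)$. If $\mathcal B$ is connected and not complete, then the example of Theorem 4.2 has $\sigma^2_{\mathcal M}=0<\sigma^2(P_0)$.*

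## 5. A binary counterexample without equality constraints

Let $k\ge2$ and $m=4k+1$. The binary ADMG $\mathcal H_m$ has edges

$$
X_0\to X_1\to\cdots\to X_m,\qquad X_1\leftrightarrow X_2\leftrightarrow\cdots\leftrightarrow X_m.
$$

Regard $W=X_0$ as a randomized treatment and $Y=X_m$ as the outcome. Put

$$
\psi(P)=E_P(Y\mid W=0),\qquad\tau(P)=E_P(Y\mid W=1)-E_P(Y\mid W=0).
$$

These are the mean under $\operatorname{do}(W=0)$ and the average causal effect.

Group the variables into blocks $Z_j=(X_{4j-3},\dots,X_{4j})$ for $1\le j\le k$, and set $Z_{k+1}=Y$. Encode each of the first $k$ blocks by two elements of $\mathbb Z_4$:

$$
S_j=X_{4j-3}+2X_{4j-2},\qquad O_j=X_{4j-1}+2X_{4j}.
$$

Fix $\alpha\in(0,1)$. Under the law $P_*$, the variables $W,Z_1,\dots,Z_{k+1}$ are independent, $\operatorname{pr}(W=0)=\alpha$, and $Y$ is a fair bit. Each $S_j$ is uniform, and $O_j-S_j$ is independent of $S_j$ with

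$$
\operatorname{pr}(O_j-S_j=0,1,2,3)=\big(\tfrac12,\tfrac14,\tfrac18,\tfrac18\big).\tag{7}
$$

Let $\mu_j$ be the mass function of $Z_j$ under $P_*$. We measure departure from $P_*$ using at most five consecutive variables at a time:

$$
\Delta(P)=\max_{1\le j\le k+1}\ \max_{x\in\{0,1\}}\ \sum_z\big|\operatorname{pr}_P(Z_j=z\mid X_{4j-4}=x)-\mu_j(z)\big|.
$$

**Theorem 5.1 (Collapse of the latent tangent space).** *Let $\ell=\lceil(k+1)/2\rceil$.*

(i) *The model $\mathcal N_+(\mathcal H_m)$ contains all strictly positive laws, and $P_*\in\mathcal M_+(\mathcal H_m)$.*

(ii) *Every $P\in\mathcal M_+(\mathcal H_m)$ satisfies $|\tau(P)|\le\{800\,\Delta(P)\}^\ell$.*

(iii) *We have $m+1\le\dim\mathcal T_{P_*}\mathcal M(\mathcal H_m)\le128m$, whereas the nested tangent space has dimension $2^{m+1}-1$.*

By (i), the mean of $Y$ in the arm $W=0$ is efficient for $\psi$ in the nested model. Its asymptotic variance at $P_*$ is $1/(4\alpha)$. By (ii), the two arms can be pooled near $P_*$.

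**Corollary 5.2 (Exact latent bound for the chain).** *The mean $\bar Y$ of all $n$ outcomes satisfies*

$$
E_P\{\bar Y-\psi(P)\}^2\le\frac1{4n}+\{800\,\Delta(P)\}^{2\ell},\qquad P\in\mathcal M_+(\mathcal H_m).\tag{8}
$$

*For the target $\psi$, the base law $P_*$ and $\delta_n\to0$,*

$$
n\mathfrak R_n(\delta_n)\to
\begin{cases}
1/4,&\text{if }n\delta_n^2\to\infty\text{ and }n\delta_n^{2\ell}\to0,\\
1/(4\alpha),&\text{if }n\delta_n^{m+1}\to\infty.
\end{cases}
$$

**Remark 5.3 (A fixed neighborhood).** The latent-margin laws with $\Delta<1/1600$ form a set with nonempty interior in the probability simplex, by Theorem 3.1. The tolerance does not depend on $m$. On this set, (8) bounds the risk of $\bar Y$ by $1/(4n)+2^{-m/4}$. Thus the gain extends to interior laws for all sample sizes $n\ll2^{m/4}$.

## 6. Consequences for regular estimation

Call an estimator $T_n$ *regular in $\mathcal M(\mathcal G)$ at $P$* if $\sqrt n\{T_n-\Psi(Q_n)\}$ has the same limit law under every sequence $Q_n\in\mathcal M_+(\mathcal G)$ with $\|Q_n-P\|=O(n^{-1/2})$.

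**Theorem 6.1 (Regular improvement at a cusp).** *Let $P_0\in\mathcal M_+(\mathcal G)$. Let $\Psi$ and $\Gamma$ be targets with canonical gradients $\phi$ and $\gamma$ at $P_0$. Suppose that $E_{P_0}(\phi\gamma)\ne0$, that $\Gamma(P_0)=0$, and that $\Gamma(P)=o(\|P-P_0\|)$ as $P\to P_0$ within $\mathcal M(\mathcal G)$. Then some estimator of $\Psi$ is regular in $\mathcal M(\mathcal G)$ at every $P\in\mathcal M_+(\mathcal G)$, with a centered normal limit. Its asymptotic variance is $\sigma^2(P)$ for $P\ne P_0$. At $P_0$ it is*

$$
\sigma^2(P_0)-\frac{\{E_{P_0}(\phi\gamma)\}^2}{E_{P_0}\gamma^2}<\sigma^2(P_0).\tag{9}
$$

*The hypotheses hold in the following cases.*

(i) *In Section 4 with $\mathcal B$ not complete, for $\Gamma=\Lambda$ and at least one of the means $\Psi=\psi_a$.*

(ii) *In Section 5 with $P_0=P_*$, for $\Gamma=\tau$ and $\Psi=\psi$. The variance then falls from $1/(4\alpha)$ to $1/4$.*

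Like Hodges's estimator, the construction switches to a different rule near $P_0$. It remains regular because the cusp makes the resulting bias $o(n^{-1/2})$ under every local alternative in $\mathcal M(\mathcal G)$.

## 7. Discussion

### What the results establish

The efficiency theorems of [19] concern $\mathcal N(\mathcal G)$, and nothing here contradicts them. Strict positivity of the observed law and equality of dimensions do not suffice to transfer them to the causal model. At the root-$n$ scale, the transfer is guaranteed when all districts are cliques. For general districts it is guaranteed on shrinking neighborhoods of radius $\delta_n\gg n^{-1/(2\kappa)}$, and no weaker condition on the radius suffices for all graphs with a given district shape.

### Limits and extensions

The exponent is sharp for each district shape, but not for each ADMG. The bidirected path on three vertices, with no directed edges, has $\kappa=2$ and yet $\mathcal M=\mathcal N$ [15, Section II]. We do not determine the best exponent for a given ADMG. For the chain at $P_*$, our results place it between $m/8$ and $(m+1)/2$.

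For a fixed graph, an asymptotic gain can occur only at boundary laws of $\mathcal M(\mathcal G)$. Remark 5.3 is a finite-sample statement about long chains, and its constants are not optimized.

## Appendix A. Supporting theory and proofs

### A.1. Proofs in Section 2

*Proof of Lemma 2.1.* Write $\phi_\theta$ for the canonical gradient at $\Theta^{-1}(\theta)$. The function

$$
G(z)=F\{\widetilde\Theta(z)\}+\sum_xz(x)\phi_{\widetilde\Theta(z)}(x)
$$

is smooth on a neighborhood of $\mathcal N_+(\mathcal G)$ in the simplex, and it equals $\Psi$ on the model.

At a model law $P$, take a direction $a$ with $\sum_xa(x)=0$, and let $u$ be the derivative of $\widetilde\Theta$ in that direction. The derivative of $G$ is

$$
\nabla F^\top u+\sum_xa(x)\phi_P(x)+E_P(\partial_u\phi_\theta).
$$

Differentiating $E_\theta\phi_\theta=0$ shows that the last term equals $-\nabla F^\top u$. The derivative is therefore $\sum_xa(x)\phi_P(x)$.

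For large $n$, Taylor's theorem gives $|r_n|\le C\|\mathbb P_n-P\|^2$ whenever $\|\mathbb P_n-P\|$ is below a locally uniform threshold. The complementary event has exponentially small probability, and $|r_n|\le n+C$ always. Since $E_P\|\mathbb P_n-P\|^4=O(n^{-2})$, the result follows. ∎

### A.2. Proofs in Section 3

For an intrinsic set $C$, let $\mathcal E_C$ be the space of functions of $x_{H\cup T}$ that sum to zero over each single head coordinate. Restriction to head configurations with no corner state is an isomorphism from $\mathcal E_C$ onto the space of arrays $\theta_C$. The following lemma is a version of [6, Lemma 3.7].

**Lemma A.1 (Spanning by response contrasts).** *The space $\mathcal E_C$ is spanned by the products*

$$
h(x)=\prod_{v\in C}\tfrac12\Big[\mathbf 1\{r_v^+(x_{\operatorname{pa}(v)})=x_v\}-\mathbf 1\{r_v^-(x_{\operatorname{pa}(v)})=x_v\}\Big],\tag{10}
$$

*where the $r_v^\pm$ are deterministic response functions.*

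*Proof.* A head vertex has no child in $C$, so its coordinate occurs only in its own factor. Hence $h\in\mathcal E_C$.

Take $r_v^+$ and $r_v^-$ to differ at a single parent configuration. The resulting factors span all functions of $(x_v,x_{\operatorname{pa}(v)})$ that sum to zero over $x_v$. By multilinearity, it suffices to express a spanning family of $\mathcal E_C$ as products of such functions.

The space $\mathcal E_C$ is spanned by the functions $\prod_{v\in H}f_v(x_v)\prod_{u\in T}g_u(x_u)$ in which each $f_v$ sums to zero. For $u\in T\cap C$, choose a nowhere vanishing $f_u$ that sums to zero. For $u\in T\setminus C$, put $f_u=1$. Choose a child $c(u)\in C$ of each $u\in T$. Then

$$
\prod_{v\in H}f_v(x_v)\prod_{u\in T}g_u(x_u)=\prod_{v\in C}\Big\{f_v(x_v)\prod_{u:\,c(u)=v}\frac{g_u(x_u)}{f_u(x_u)}\Big\},
$$

and each factor on the right has the required form. ∎

*Proof of Theorem 3.1.* Fix a realization of $P_0$, with response functions $R_v^0$ and kernels $q_S^0$. By Lemma A.1, choose a basis of each $\mathcal E_C$ consisting of products (10). List all these products as $h_1,\dots,h_d$, with intrinsic sets $C_i$ and response functions $r_{i,v}^\pm$. Let $t\in(0,1)$ and $\eta\in[-1,1]^d$. All the switches and signs drawn below are independent of each other and of the original realization.

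*Step 1: draw rare switches.* Since $\kappa(C_i)\le\kappa$, there is a fractional clique cover $(w_{i,K})_{K\subseteq C_i}$ of $C_i$ with total weight exactly $\kappa$. Append to $U_K$ a Bernoulli switch with success probability $t^{w_{i,K}}$.

Say that $i$ *marks* $v\in C_i$ if all of its switches on cliques containing $v$ succeed. This has probability at most $t$. The probability that $i$ marks every vertex of $C_i$ is exactly $t^\kappa$.

*Step 2: draw signs.* Choose a bidirected spanning tree of $C_i$ and a root. Append a fair sign to the latent variable of each tree edge. Append a sign with mean $\eta_i$ to the latent variable of the root's singleton clique. Let $\chi_{i,v}$ be the product of these signs at $v$.

The product $\prod_v\chi_{i,v}$ equals the root's sign. Given that sign, the edge signs map bijectively onto the vectors with this product. Hence $\chi_i$ has mass function

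$$
2^{-|C_i|}\Big(1+\eta_i\prod_{v\in C_i}\chi_{i,v}\Big).\tag{11}
$$

*Step 3: modify the responses.* If $v$ is marked by exactly one index $i$, give it the response function $r_{i,v}^{\chi_{i,v}}$. Otherwise keep $R_v^0$. Each vertex uses only the cliques containing it, so the resulting law $P_{t,\eta}$ lies in $\mathcal M(\mathcal G)$.

With probability at least $1-d|V|t$, no vertex is marked. Thus, uniformly in $\eta$,

$$
\|P_{t,\eta}-P_0\|\le2d|V|t,\qquad q_S^{t,\eta}=q_S^0+O(t).\tag{12}
$$

In particular, $P_{t,\eta}$ is strictly positive for small $t$.

*Step 4: differentiate the kernels.* Condition on the original latent variables, the switches, and all $\chi_j$ with $j\ne i$. The indicator of the event in (2) is then a function $f(\chi_i)$. By (11), the derivative of its expectation with respect to $\eta_i$ is

$$
2^{-|C_i|}\sum_\chi f(\chi)\prod_{v\in C_i}\chi_v.
$$

This has absolute value at most one. It vanishes if $f$ ignores some $\chi_v$, so it vanishes unless $C_i\subseteq S$ and $i$ marks all of $C_i$.

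Suppose these two conditions hold. With conditional probability $1-O(t)$, no other index marks any vertex, and the derivative then equals

$$
h_i(x)\prod_{v\in S\setminus C_i}\mathbf 1\{R_v^0(x_{\operatorname{pa}(v)})=x_v\}.
$$

Taking expectations gives, uniformly in $\eta$,

$$
\frac{\partial q_S^{t,\eta}}{\partial\eta_i}=t^\kappa\big\{\mathbf 1(C_i\subseteq S)\,h_i\,q^0_{S\setminus C_i}+O(t)\big\}.\tag{13}
$$

*Step 5: pass to the chart.* Put $\theta(t,\eta)=\Theta(P_{t,\eta})$. By (1), (12) and (13),

$$
t^{-\kappa}\,\partial\theta/\partial\eta=M+O(t)
$$

uniformly in $\eta$, for a fixed $d\times d$ matrix $M$. Column $i$ vanishes in the rows of $\theta_C$ unless $C_i\subseteq C$. Hence $M$ is block triangular in any order of the intrinsic sets that extends inclusion.

When $C_i=C$, the perturbation $h_i$ leaves the denominator of (1) unchanged. The corresponding entries of $M$ are therefore

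$$
h_i(a_H,x_T)\Big/\sum_{z_H}q_C^0(z_H,x_T).
$$

These $h_i$ form a basis of $\mathcal E_C$, so each diagonal block is invertible. Thus $M$ is invertible.

*Step 6: fill a ball.* Define

$$
g_t(\eta)=t^{-\kappa}M^{-1}\{\theta(t,\eta)-\theta(t,0)\}.
$$

For small $t$, the map $\eta\mapsto\eta-g_t(\eta)$ vanishes at zero and is $\tfrac12$-Lipschitz on $[-1,1]^d$ in the supremum norm. For each $y\in[-\tfrac12,\tfrac12]^d$, the map $\eta\mapsto y+\eta-g_t(\eta)$ is then a contraction of $[-1,1]^d$ into itself. Its fixed point satisfies $g_t(\eta)=y$.

The range of $\theta(t,\cdot)$ therefore contains $\theta(t,0)+t^\kappa M[-\tfrac12,\tfrac12]^d$. Taking $t=\delta/(2d|V|)$ and using (12) proves the theorem. ∎

*Proof of Corollary 3.2.* We use the van Trees inequality with a squared-cosine prior [10]. Consider a smooth, strictly positive family indexed by $s\in[-\rho,\rho]$. Suppose that its Fisher information is at most $\bar\imath$ and that the derivative of the target is at least $b>0$. Then every estimator has maximum mean squared error at least

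$$
\frac{b^2}{n\bar\imath+\pi^2/\rho^2}.\tag{14}
$$

Let $\theta_0=\Theta(P_0)$ and $u=I(\theta_0)^{-1}\nabla F(\theta_0)$. Let $\theta_\delta$ be the center of the ball in Theorem 3.1. The family $\theta_\delta+su$, with $|s|\le\rho=c\delta^\kappa/|u|$, lies in $\Theta(\mathcal M_\delta)$. It is therefore within $O(\delta)$ of $\theta_0$.

Along this family, both the information and the derivative of the target equal $\sigma^2+O(\delta)$. Substitution in (14) gives the lower bound in (4). The upper bound follows from Lemma 2.1 and the smoothness of $\sigma^2(P)$. ∎

### A.3. Proofs in Section 4

*Proof of Proposition 4.1.* Fix any realization of $P$. The treatments are independent of the potential outcomes.

*Step 1: bound one counterfactual event.* Let $b=(Y_{\bar v}(v,j))_{j=1}^3$. Then

$$
\beta_v(P)=\sum_i\omega_iE\{Y_v(i)\,s_i\cdot b\}.
$$

Every sign vector is one of $\pm s_1,\dots,\pm s_4$, and distinct vectors among $s_1,\dots,s_4$ have inner product $-1$. Thus $\sum_i\omega_i|s_i\cdot b|=6$, and $|s_i\cdot b|\ge1$ for every $i$. Since $s_0=s_1$, it follows that

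$$
6-\beta_v(P)=\sum_i2\omega_iE\big[|s_i\cdot b|\,\mathbf 1\{Y_v(i)\ne\operatorname{sign}(s_i\cdot b)\}\big]\ge\operatorname{pr}\{Y_v(0)\ne Y_v(1)\}.
$$

*Step 2: combine the events.* Finner's inequality [8] states the following. If the $U_K$ are independent, each event $E_v$ is determined by $(U_K)_{K\ni v}$, and the nonnegative weights satisfy $\sum_{v\in K}u_v\le1$ for all $K$, then

$$
\operatorname{pr}\Big(\bigcap_vE_v\Big)\le\prod_v\operatorname{pr}(E_v)^{u_v}.
$$

Take $E_v=\{Y_v(0)\ne Y_v(1)\}$. Expanding the product shows that

$$
\Lambda(P)=E\prod_v\frac{Y_v(0)-Y_v(1)}2,
$$

so $|\Lambda(P)|\le\operatorname{pr}(\bigcap_vE_v)$. Together with Step 1, this gives (5). ∎

*Proof of Theorem 4.2.* *Step 1: check positivity.* Equation (6) is a realization. Given the treatments, each outcome reads exactly one of the vectors $\xi_v$, and only $Y_v$ and $Y_{\bar v}$ can read $\xi_v$.

If only one of them reads it, that outcome is a fair sign. If both read it, the pair $(\operatorname{sign}(s_i\cdot\xi_v),\xi_{v,j})$ takes each of its four values with probability $1/8$ or $3/8$. The vectors are independent, so $p_0>0$.

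*Step 2: check that the nested bound is positive.* For small $|s|$, put

$$
p_s(a,y)=p_0(a,y)+s\,p_0(a)\,\mathbf 1\{a=(0,\dots,0)\}\prod_vy_v.
$$

The treatment factors are unchanged. The childless vertices are the outcomes, and summing out any one of them removes the perturbation. Hence $p_s$ satisfies the recursive definition of the nested model [6, Definition 3.1], because $p_0$ does. Since $\Lambda(P_s)=\Lambda(P_0)+s$, we have $\sigma^2>0$.

*Step 3: bound the risk.* By (6), $\beta_v(P_0)=6$ for every $v$, and $\beta_v$ is Lipschitz near $P_0$. Applying (5) with an optimal $u$ gives

$$
\sup_{P\in\mathcal M_\delta}|\Lambda(P)|\le C\delta^\kappa.\tag{15}
$$

The estimator $0$ therefore has risk $O(\delta^{2\kappa})$. Together with (4), this proves (i) and the sufficiency in (ii).

*Step 4: prove necessity.* Suppose $n\delta_n^{2\kappa}$ does not tend to infinity. By (15), there is a constant $L>0$ such that $n\Lambda^2\le L$ on $\mathcal M_{\delta_n}$ along a subsequence.

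Shrink the one-step estimator by the factor $\lambda=L/(L+\sigma^2)$. By Lemma 2.1, $\widehat\Lambda_n$ has bias $O(1/n)$. Along the subsequence,

$$
n\sup_{P\in\mathcal M_{\delta_n}}E_P\{\lambda\widehat\Lambda_n-\Lambda(P)\}^2\le\lambda^2\sigma^2+(1-\lambda)^2L+o(1)=\lambda\sigma^2+o(1).
$$

Since $\lambda<1$, the sequence $n\mathfrak R_n(\delta_n)$ does not converge to $\sigma^2$. ∎

*Proof of Corollary 4.3.* For the first claim, apply (4) with $\kappa=1$ and $\delta=h/\sqrt n$. If $\sigma^2(P_0)=0$, Lemma 2.1 alone suffices. For the second claim, apply Theorem 4.2(i) with $\kappa\ge2$. ∎

### A.4. Proofs in Section 5

Label the vertices $0,\dots,m$. Define $g$ on $\mathbb Z_4$ by $g(0)=2$, $g(1)=1$ and $g(2)=g(3)=0$. Put

$$
J_j(P)=\sum_{s\in\mathbb Z_4}E_P\{g(O_j-s)\mid S_j=s\}.
$$

The bound $J_j\le5$ is an instrumental inequality of the kind studied by Pearl [13] and Bonet [2]. We need a stability statement: when the bound is nearly tight, vertex $4j$ almost ignores the latent variable it shares with the next block.

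**Lemma A.2 (Cutting a bidirected edge).** *Fix a realization of $P\in\mathcal M_+(\mathcal H_m)$ and an index $1\le j\le k$. There is a response function $\widetilde R_j$, determined by $U_{\{4j-1,4j\}}$ alone, such that*

$$
\operatorname{pr}(R_{4j}\ne\widetilde R_j)\le5-J_j(P)\le8\Delta(P).
$$

*Proof.* *Step 1: freeze the past.* Write $\lambda=U_{\{4j-1,4j\}}$ and $R=R_{4j}$. Let $\zeta$ collect the latent variables of the cliques contained in $\{0,\dots,4j-1\}$. Then $\zeta$ determines $S_j$ and is independent of $(\lambda,R)$. Also, $X_{4j-1}=f(\zeta,\lambda)$ for some function $f$.

The $s$th term of $J_j$ is an average, over $\zeta$ given $S_j=s$, of an expectation over $(\lambda,R)$. Choose a value $\zeta_s$ at which that expectation is at least the average. Put $x_s=f(\zeta_s,\lambda)$, which depends on $\lambda$ alone. Then

$$
J_j(P)\le E\,\Sigma,\qquad\Sigma=\sum_sg\{x_s+2R(x_s)-s\}.
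$$

*Step 2: decode the response function.* The set $\{2R(0),1+2R(1)\}$ equals $\{r,r+1\}$ for a unique $r\in\mathbb Z_4$, and $r$ determines $R$. The terms of $\Sigma$ with $s=r-1,r,r+1,r+2$ are at most $1,2,2,0$, respectively. Hence $\Sigma\le5$, and equality requires

$$
x_{r-1}\equiv x_r\equiv r,\qquad x_{r+1}\equiv r+1\pmod2.\tag{16}
$$

The conditions (16) for $r$ and $r+1$ conflict at $x_r$. Those for $r$ and $r+2$ conflict at $x_{r+1}$. Thus at most one $r$ satisfies (16) for a given vector $(x_s)$.

Let $\widetilde R_j$ be the response function of that $r$, or a fixed function if there is none. If $R\ne\widetilde R_j$, then the integer $\Sigma$ is at most $4$. This proves the first inequality.

*Step 3: bound the slack.* Equation (7) gives $J_j(P_*)=5$. The law of $Z_j$ is within $\Delta(P)$ of $\mu_j$ in $\ell_1$. For nonzero nonnegative vectors $a$ and $b$,

$$
\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le\frac{2\|a-b\|_1}{\|b\|_1}.
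$$

Apply this to the four slices $S_j=s$, each of which has mass $1/4$ under $\mu_j$. Since $|g-1|\le1$, summing over $s$ gives the second inequality. ∎

*Proof of Theorem 5.1.* *Step 1: establish model membership.* The district factorization $p(x_0)p(x_1,\dots,x_m\mid x_0)$ is no restriction. The only childless vertex is $m$, and removing it leaves a shorter chain of the same form. The same is true in the district graph. By induction, the recursive definition [6, Definition 3.1] imposes no constraint.

To realize $P_*$, generate $W$ and $Y$ from private randomness. Generate each of the first $k$ blocks as follows.

- Let $X_{4j-3}$ be a private fair bit.
- Put a fair bit $\nu$ on the edge $\{4j-2,4j-1\}$, and set $X_{4j-2}=X_{4j-3}\oplus\nu$. Vertex $4j-1$ can then recover $S_j$.
- Put a uniform $r\in\mathbb Z_4$ on the edge $\{4j-1,4j\}$. Vertex $4j-1$ selects $o\in\{r,r+1\}$ to maximize $g(o-S_j)$, breaking ties with a fair coin. It outputs the parity of $o$.
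- Vertex $4j$ recovers $o$ from $r$ and this parity. It outputs the other binary digit of $o$.

Then $S_j$ is uniform and $O_j=o$. Given $S_j$, the four equally likely values of $r$ produce (7). This proves (i).

*Step 2: expand over cuts.* Fix a realization of $P$ and write $\Delta=\Delta(P)$. We may assume $\Delta<1/800$, since otherwise (ii) is trivial. We have

$$
p(x)=p(x_0)\,E\prod_{i=1}^m\mathbf 1\{R_i(x_{i-1})=x_i\}.
$$

For each $j\le k$, write the factor with $i=4j$ as

$$
\mathbf 1\{\widetilde R_j(x_{4j-1})=x_{4j}\}+e_j(x_{4j-1},x_{4j}),
$$

and expand the product. Choosing the first summand makes the factors with $i\le4j$ independent of those with $i>4j$, because they then depend on disjoint sets of latent variables. Hence

$$
p(x)=p(x_0)\sum\ \prod_{[a,b]}L_{ab}(z_a,\dots,z_b\mid x_{4a-4}).\tag{17}
$$

The sum is over the $2^k$ partitions of $\{1,\dots,k+1\}$ into intervals $[a,b]$. The array $L_{ab}$ is the expected product of the factors in blocks $a,\dots,b$. It uses $e_j$ for $a\le j<b$, and it uses $\widetilde R_b$ if $b\le k$.

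Let $\|L_{ab}\|$ be the maximum over $x_{4a-4}$ of the $\ell_1$ norm in the other arguments. This norm is submultiplicative along the chain.

*Step 3: bound the long intervals.* Suppose $a<b$, and sum over the variables from last to first. Each indicator factor sums to one, while

$$
\sum_{x_{4j}}e_j=0,\qquad\sum_{x_{4j}}|e_j|\le2\cdot\mathbf 1\{R_{4j}\ne\widetilde R_j\}.
$$

The event on the right depends only on the cliques containing $4j$, so these events are independent for different $j$. Therefore $L_{ab}$ sums to zero for each $x_{4a-4}$, and Lemma A.2 gives

$$
\|L_{ab}\|\le(16\Delta)^{b-a}.\tag{18}
$$

*Step 4: bound the single blocks.* Each $L_{aa}$ is a probability kernel. Let $a\ge2$. Replace $R_{4a-4}$ by $\widetilde R_{a-1}$ and, if $a\le k$, replace $R_{4a}$ by $\widetilde R_a$. The resulting vector $X'$ equals $X$ outside an event of probability at most $16\Delta$.

By the independence noted in Step 2,

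$$
\operatorname{pr}(X'_{4a-4}=x,\ Z'_a=z)=\operatorname{pr}(X'_{4a-4}=x)\,L_{aa}(z\mid x).
$$

Passing from $X'$ to $X$ changes the marginal probability by at most $16\Delta$. It changes the joint mass function by at most $32\Delta$ in $\ell_1$. Thus

$$
\operatorname{pr}_P(X_{4a-4}=x)\sum_z\big|L_{aa}(z\mid x)-\operatorname{pr}_P(Z_a=z\mid X_{4a-4}=x)\big|\le48\Delta.
$$

Under $\mu_{a-1}$ the bit $X_{4a-4}$ is fair, so the probability in front is at least $1/4$. The sum is therefore at most $192\Delta$.

For $a=1$, the event $\{R_4\ne\widetilde R_1\}$ is independent of $W$, so the same sum is at most $16\Delta$. In all cases, the definition of $\Delta$ now gives

$$
\|L_{aa}-\mu_a\|\le200\Delta.\tag{19}
$$

*Step 5: bound the effect.* In (17), split each $L_{aa}$ as $\mu_a+(L_{aa}-\mu_a)$ and expand again. Call every factor other than a $\mu_a$ an *error factor*. Each error factor sums to zero over its own blocks. By (18) and (19), an error factor covering $h$ blocks has norm at most $(200\Delta)^{\lceil h/2\rceil}$.

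Consider a term that contains some $\mu_a$. The factors from block $a$ onward involve neither $x_0$ nor the earlier blocks. Summing the earlier factors from right to left gives one if they are all of the form $\mu_j$, and zero otherwise. The term therefore contributes equally to $\operatorname{pr}(Y=1\mid W=0)$ and $\operatorname{pr}(Y=1\mid W=1)$, and it cancels in $\tau$.

The remaining $2^k$ terms consist of error factors covering all $k+1$ blocks. Each has norm at most $(200\Delta)^\ell$. Hence

$$
|\tau(P)|\le2^{k+1}(200\Delta)^\ell\le(800\Delta)^\ell,
$$

which proves (ii).

*Step 6: count tangent directions.* Near $P_*$ we have $\Delta(P)=O(\|P-P_*\|)$. A term with at least two error factors is $O(\Delta^2)$. So is a term with an error factor covering at least three blocks. Keeping the other terms and dividing by $p_*$ gives

$$
\frac{p(x)}{p_*(x)}-1=\sum_{j=1}^kf_j(x_{4j-4},z_j,z_{j+1})+O(\|P-P_*\|^2),
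$$

for functions $f_j$ that depend on $P$. Each $f_j$ involves at most nine bits, so these sums range over a fixed linear space of dimension at most $512k\le128m$. That space is closed and therefore contains $\mathcal T_{P_*}\mathcal M(\mathcal H_m)$.

For the lower bound, replace $X_i$ by zero with probability $t$, using private randomness. This changes $EX_i$ to first order and leaves $EX_j$ unchanged for $j<i$. The scores of these $m+1$ paths are therefore linearly independent. This proves (iii). ∎

*Proof of Corollary 5.2.* The estimator $\bar Y$ has variance at most $1/(4n)$ and bias $\operatorname{pr}_P(W=1)\tau(P)$. Theorem 5.1(ii) gives (8), and hence the upper bound in the first regime.

For the matching lower bound, alter $P_*$ only by giving $Y$ mean $\tfrac12+s$, with $|s|\le\delta_n/2$. These laws lie in $\mathcal M_{\delta_n}$. The target has derivative one and the information is $4+o(1)$, so (14) gives $\liminf_nn\mathfrak R_n(\delta_n)\ge1/4$.

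The second regime is Corollary 3.2 with $\kappa=(m+1)/2$. ∎

### A.5. Proofs in Section 6

*Proof of Theorem 6.1.* Put $b=E_{P_0}(\phi\gamma)/E_{P_0}\gamma^2$, and define

$$
T_n=\widehat\Psi_n-b\,\widehat\Gamma_n\,\mathbf 1\{\|\mathbb P_n-P_0\|\le n^{-1/3}\}.
$$

Let $Q_n\in\mathcal M_+(\mathcal G)$ satisfy $\|Q_n-P\|=O(n^{-1/2})$. If $P\ne P_0$, the indicator is zero with probability tending to one. Lemma 2.1 and the Lindeberg central limit theorem then give the limit $N(0,\sigma^2(P))$.

If $P=P_0$, the indicator is one with probability tending to one. Lemma 2.1 gives

$$
\sqrt n\{T_n-\Psi(Q_n)\}=\sqrt n\,\mathbb P_n(\phi_{Q_n}-b\gamma_{Q_n})-b\sqrt n\,\Gamma(Q_n)+o_p(1),
$$

where $\gamma_{Q_n}$ is the canonical gradient of $\Gamma$ at $Q_n$. By hypothesis, $\sqrt n\,\Gamma(Q_n)\to0$. The limit is therefore centered normal with variance $E_{P_0}(\phi-b\gamma)^2$, which is (9).

In case (i), the condition on $\Gamma$ follows from (15) and $\kappa\ge2$. The gradient $\gamma$ is a nonzero linear combination of the canonical gradients of the $\psi_a$, so it cannot be orthogonal to all of them.

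In case (ii), the condition on $\Gamma$ follows from Theorem 5.1(ii) and $\ell\ge2$. The nested model is saturated, so

$$
\phi=\frac{\mathbf 1(W=0)}\alpha\big(Y-\tfrac12\big),\qquad
\gamma=\Big\{\frac{\mathbf 1(W=1)}{1-\alpha}-\frac{\mathbf 1(W=0)}\alpha\Big\}\big(Y-\tfrac12\big).
$$

Thus $b=-(1-\alpha)$ and $\phi-b\gamma=Y-\tfrac12$, which has variance $1/4$. ∎

## References

[1] Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *J. Mach. Learn. Res.* **23**(295), 1–76.

[2] Bonet, B. (2001). Instrumentality tests revisited. *Proc. 17th Conference on Uncertainty in Artificial Intelligence*, 48–55.

[3] Branciard, C., Rosset, D., Gisin, N. and Pironio, S. (2012). Bilocal versus nonbilocal correlations in entanglement-swapping experiments. *Phys. Rev. A* **85**, 032119.

[4] Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37**, 979–1012.

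[5] Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Stat.* **43**, 625–648.

[6] Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* **46**, 2623–2656. Numbering follows arXiv:1501.02103.

[7] Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* **25**, 848–876.

[8] Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20**, 1893–1901.

[9] Friedgut, E. and Kahn, J. (1998). On the number of copies of one hypergraph in another. *Israel J. Math.* **105**, 251–256.

[10] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[11] Gisin, N. (2009). Bell inequalities: many questions, a few answers. In *Quantum Reality, Relativistic Causality, and Closing the Epistemic Circle*, 125–138. Springer.

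[12] Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

[13] Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, 435–443.

[14] Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.

[15] Renou, M.-O., Wang, Y., Boreiri, S., Beigi, S., Gisin, N. and Brunner, N. (2019). Limits on correlations in networks for quantum and no-signaling resources. *Phys. Rev. Lett.* **123**, 070403. arXiv:1901.08287.

[16] Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* **51**, 334–361.

[17] Tavakoli, A., Skrzypczyk, P., Cavalcanti, D. and Acín, A. (2014). Nonlocal correlations in the star-network configuration. *Phys. Rev. A* **90**, 062109.

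[18] van der Vaart, A. W. (1989). On the asymptotic information bound. *Ann. Statist.* **17**, 1487–1500.

[19] Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.
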